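\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\elu}{\operatorname{elu}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Unknown Loss Costs a Factor of $K$ in U-Calibration,\\ but an Unknown Metric Costs at Most a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does an agent lose by following a public forecast instead of running a learner tuned to its own loss? With $K$ outcomes and $T$ rounds, a recent Dirichlet forecaster comes within a factor $O(K\log T)$ of the minimax regret $V_\ell$ of every proper loss $\ell$. It was open whether another forecaster could avoid the factor $K$. We prove that none can. For $T\geq K^6$ and any forecaster, some bounded proper loss has
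\[
 V_\ell=O(\log T)\qquad\text{and}\qquad \Reg_\ell=\Omega(K\log T).
\]
A second construction forces regret $\Omega(\sqrt{T\min\{N,K,T\}})$ on an agent with $N$ actions, who could have guaranteed $O(\sqrt{T\log N})$ alone. We then show that $K$ disappears when the benchmark is a Lipschitz class. On an arbitrary outcome set, the Bayesian bootstrap satisfies a Dudley-type regret bound in the eluder dimension of the loss. For all metrics on the outcomes at once, it is therefore within $O(\log T)$ of the minimax rate for losses that are Lipschitz in the outcome. For $\alpha$-H\"older losses on $[0,1]^d$ with $\alpha\leq1$ and $d\neq2\alpha$, it attains the optimal rate $T^{\max\{1/2,\,1-\alpha/d\}}$.
\end{abstract}

\section{Introduction}

U-calibration studies a forecaster that serves agents it knows nothing about \citep{kleinberg2023}. Each agent best responds to the announced distribution, and this turns its decision problem into a proper loss. The hope behind the subject is that delegation is nearly free. Every agent should do about as well with the shared forecast as with the best algorithm designed for it alone.

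Progress toward this goal has been rapid. \citet{luo2024} found the worst-case rate $\Theta(\sqrt{KT})$ for bounded losses on $K$ outcomes. \citet{frongillo2026a} obtained square-root regret in general together with logarithmic regret for smooth losses. \citet{dewasurendra2026} made both rates optimal by sampling from a Dirichlet distribution. Most recently, \citet{frongillo2026b} showed that a smoothed Dirichlet forecaster is within a factor $O(K\log T)$ of the minimax regret of \emph{each individual} proper loss. They proved that their algorithm does lose the factor $K$, and left open what other forecasters can achieve. Their guarantee weakens as the outcome space grows, and it says nothing about a real-valued outcome.

We show that the factor $K$ is a property of the problem. The hard agent holds about $K/4$ separate bets. Its loss is arranged so that only a constant number of them can be profitable in hindsight, on any sequence. A learner who knows the loss uses this sparsity and has regret $O(\log T)$. A forecaster who does not know the loss cannot tell the agent to abstain, because the forecast that switches off a bet is itself unknown. It must estimate that forecast anew for each bet, at a cost of order $\log T$ each time.

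The picture changes when we compare with the minimax rate of a regularity class. We analyze the unmodified algorithm of \citet{dewasurendra2026} on an arbitrary outcome set. The existing analysis needs outcomes to repeat, since a new outcome makes consecutive forecast laws mutually singular. We instead approximate a new outcome by signed combinations of old ones, with accuracy measured by the agent's losses. Perturbing the bootstrap weights absorbs these combinations, one scale of accuracy at a time. The combinations occur only in the proof, so the forecaster adapts to every agent's geometry without seeing it.

The paper has three results:
\begin{itemize}
\item For $T\geq K^6$, the best possible ratio between a forecaster's regret and the per-loss minimax regret is linear in $K$, up to a factor $\log T$ (Theorem~\ref{thm:price}).
\item For agents with $N$ actions, the optimal regret is $\sqrt{T\min\{N,K,T\}}$, up to a factor $\sqrt{\log N}$ (Theorem~\ref{thm:actions}). For large $K$, delegation has exponentially worse dependence on $N$ than Hedge.
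\item One parameter-free forecaster is minimax optimal up to $O(\log T)$ for the Lipschitz class of every metric on every outcome set (Theorems~\ref{thm:chain} and~\ref{thm:metric}).
\end{itemize}

Throughout, the loss is fixed before the forecaster's randomness is drawn. This is the pseudo-U-calibration criterion of the papers above. Our lower bounds hold already under this criterion and against oblivious sequences.

\section{Setting, algorithm, and results}\label{sec:setting}

Let $\Y$ be a set of outcomes, and write $K=|\Y|$ when it is finite. In round $t$, the forecaster announces a random, finitely supported distribution $P_t$ on $\Y$ and then sees $y_t$. We write $\ip Pg=\E_{y\sim P}\,g(y)$. A loss $\ell(P,y)$ is \emph{proper} if $Q=P$ minimizes $\ip P{\ell(Q,\cdot)}$ for every $P$. All proper losses below take values in $[-1,1]$ and are Borel on each finite-dimensional simplex. Define
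\[
 \Reg_\ell(T)=\sup_{y_1,\ldots,y_T}\Big\{\E\sum_{t=1}^T\ell(P_t,y_t)-\inf_P\sum_{t=1}^T\ell(P,y_t)\Big\}.
\]
The minimax regret $V_\ell(T)$ is the infimum of $\Reg_\ell(T)$ over forecasters, which may be tailored to $\ell$. The \emph{price of an unknown loss}, $\rho(K,T)$, is the infimum of all $\rho$ for which a single forecaster satisfies $\Reg_\ell(T)\leq\rho V_\ell(T)$ for every proper $\ell$. The letters $c$ and $C$ in bounds denote positive absolute constants.

An agent with actions $x\in X$ and loss $L(x,y)$ \emph{induces} the proper loss $\ell(P,y)=L(x(P),y)$, where $x(P)$ is a measurably chosen minimizer of $\ip P{L(x,\cdot)}$.

\begin{theorem}[The price is linear in $K$]\label{thm:price}
Let $K,T\geq2$. For every forecaster there is a proper loss $\ell$ with
\[
 V_\ell(T)\leq C\log T
 \qquad\text{and}\qquad
 \Reg_\ell(T)\geq c\min\{K,T^{1/6}\}\log T.
\]
Consequently, $cK\leq\rho(K,T)\leq CK\log T$ whenever $T\geq K^6$.
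\end{theorem}

The upper bound on $\rho$ is Theorem~1.8 of \citet{frongillo2026b}, which gives $\rho(K,T)\leq CK\log T$ for all $T\geq K$. The lower bound is new.

\begin{theorem}[Few actions]\label{thm:actions}
Let $N,K\geq2$ and $T\geq1$. For every forecaster, some agent with at most $N$ actions induces a loss with
\[
 \Reg_\ell(T)\geq c\sqrt{T\min\{N,K,T\}}.
\]
Algorithm~\ref{alg} has $\Reg_\ell(T)\leq C\sqrt{T\min\{N\log N,K,T\}}$ for all such agents.
\end{theorem}

These agents have $V_\ell(T)\leq\sqrt{2T\log N}$, by Hedge and Lemma~\ref{lem:simulate} below. Taking $N=K$ gives $\rho(K,T)\geq c\sqrt{K/\log K}$ for every $T\geq K$.

\begin{algorithm}[t]
\caption{Dirichlet Follow-the-Leader \citep{dewasurendra2026}, in the bootstrap form of \citet{rubin1981}}
\label{alg}
\begin{algorithmic}[1]
\STATE Announce an arbitrary $P_1$ and observe $y_1$.
\FOR{$t=2,3,\ldots$}
 \STATE Draw fresh independent weights $W_1,\ldots,W_{t-1}\sim\mathrm{Exp}(1)$.
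 \STATE Announce the distribution $P_t$ that gives each $y_s$, $s<t$, weight proportional to $W_s$. Observe $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the upper bounds, associate with $\ell$ the function classes
\[
 \F=\{\ell(P,\cdot):P\text{ a forecast}\},\qquad \Hc=\tfrac12\operatorname{conv}(\F-\F).
\]
Call $z_1,\ldots,z_m\in\Y$ a \emph{$\delta$-eluder sequence} if for each $j$ there is $h_j\in\Hc$ with
\[
 \sum_{i<j}h_j(z_i)^2\leq\delta^2<h_j(z_j)^2 .
\]
Let $\elu_T(\delta)$ be the largest length $m\leq T$ of such a sequence. Up to scaling and truncation, this is the eluder dimension of $\operatorname{conv}\F$ \citep{russo2013}. Rescaling the $h_j$ shows that it is nonincreasing in $\delta$.

\begin{theorem}[Arbitrary outcome sets]\label{thm:chain}
For every $\Y$, every $T$, and every proper loss, Algorithm~\ref{alg} satisfies
\[
 \Reg_\ell(T)\leq170\sqrt T\int_0^{1/2}\sqrt{\elu_T(\delta)}\,d\delta .
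\]
\end{theorem}

The points of an eluder sequence are distinct, so this bound contains the rate $O(\sqrt{KT})$. Now put a metric on $\Y$. Let $\Lip$ be the class of proper losses for which every $\ell(P,\cdot)$ is $1$-Lipschitz. The condition concerns the outcome only, and these losses may be discontinuous in the forecast.

\begin{theorem}[Every metric at once]\label{thm:metric}
For every metric on $\Y$ of diameter at least $1$ and every $T\geq2$, Algorithm~\ref{alg} satisfies
\[
 \sup_{\ell\in\Lip}\Reg_\ell(T)\leq C\log T\cdot\sup_{\ell\in\Lip}V_\ell(T).
\]
For the metric $\|y-y'\|_\infty^\alpha$ on $[0,1]^d$ with $0<\alpha\leq1$, both suprema are $\Theta_{d,\alpha}(\sqrt T)$ if $d<2\alpha$, and both are $\Theta_{d,\alpha}(T^{1-\alpha/d})$ if $d>2\alpha$.
\end{theorem}

By comparison, rounding the outcomes to a tuned grid and applying the $\sqrt{KT}$ bound gives $T^{(d+\alpha)/(d+2\alpha)}$. For Lipschitz losses on $[0,1]$, that rate is $T^{2/3}$ and ours is $\sqrt T$.

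\section{A loss that is easy only when it is known}\label{sec:price}

We first note that an informed learner may work directly with actions.

\begin{lemma}[Simulating actions]\label{lem:simulate}
Let $\Y$ be finite and let $L$ induce $\ell$. If a learner choosing actions has expected regret at most $R$ against the best action on every sequence, then $V_\ell(T)\leq R$.
\end{lemma}

\begin{proof}
Fix an action $x$ and $\eta>0$. Every distribution $q$ satisfies $\ip q{\ell(q,\cdot)-L(x,\cdot)}\leq0$. By the minimax theorem, some finite mixture of forecasts has expected loss at most $L(x,y)+\eta$ for all $y$. Use this mixture whenever the learner plays $x$. No fixed forecast beats the best action, so the resulting regret is at most $R+\eta T$.
\end{proof}

Let $n=\lfloor\min\{K/4,T^{1/6}\}\rfloor$. If $n$ is below a given absolute constant, Theorem~\ref{thm:price} follows from squared loss on the indicator of one outcome, whose minimax regret is $\Theta(\log T)$ \citep[see][Proposition~1.11]{frongillo2026b}. We therefore assume that $n$, and hence $T$, is large. Set
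\[
 a=T^{-2/5},\qquad B=2T^{1/30},\qquad \beta=6Ba^2 .
\]
Since $n\leq T^{1/6}$,
\begin{equation}\label{eq:params}
 nBa\leq2T^{-1/5}\leq\tfrac12,\qquad n\beta aT\leq12 .
\end{equation}

\paragraph{The agents.}
Name $4n$ of the outcomes $(k,s)$, with a label $k\in[2n]$ and a sign $s\in\{\pm1\}$. An agent is specified by distinct labels $k_1,\ldots,k_n$, centers $\theta_1,\ldots,\theta_n\in[-a,a]$, and directions $\sigma_1,\ldots,\sigma_n\in\{\pm1\}$. Outcomes of the form $(k_i,s)$ are \emph{listed}, and all others are \emph{unlisted}. For $i\in[n]$, define the returns
\[
 g_i(y)=\begin{cases}\sigma_i(s-\theta_i)&y=(k_i,s),\\ -B&y=(k_l,s),\ l>i,\\ 0&\text{otherwise,}\end{cases}
 \qquad
 g_0(y)=\begin{cases}-a^2&y\text{ listed},\\ 1&y\text{ unlisted.}\end{cases}
\]
An action is a vector of stakes $x=(x_0,\ldots,x_n)\in[0,\frac12]\times[0,a]^n$, with loss
\begin{equation}\label{eq:loss}
 L(x,y)=\sum_{i=0}^n\phi\big(x_ig_i(y)\big)-\beta\sum_{i=1}^nx_i,
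 \qquad \phi(z)=\frac{z^2}2-z .
\end{equation}
We call the last term the \emph{subsidy}. By \eqref{eq:params}, it is worth at most $12$ over the whole horizon. Also $\sum_{i=0}^n|x_ig_i(y)|\leq1$, so $|L|\leq2$. The loss in Theorem~\ref{thm:price} will be the one induced by $L/2$ for some choice of parameters.

Each part of \eqref{eq:loss} has one purpose. The return $-B$ makes the best action sparse. Bet $0$ penalizes a forecaster that tries to switch off the other bets by predicting labels it has not seen. The subsidy keeps a bet switched on when the forecast gives almost no mass to its label or to later ones.

\begin{lemma}[The informed learner]\label{lem:informed}
For every choice of parameters, some learner has regret $O(\log T)$ for $L$ on every sequence.
\end{lemma}

\begin{proof}
Ignoring the subsidy changes the regret by at most $12$, and what remains separates over coordinates. For coordinate $i$, let $\Lambda_i(x)=\sum_t\phi(xg_i(y_t))$. Let the prior $\pi_i$ put mass $n/(n+1)$ at $0$ and spread the rest uniformly over the interval of stakes. Run exponential weights with rate $1/4$ and play the posterior mean. The function $e^{-\phi/4}$ is concave on $[-1,1]$, because $(\phi')^2\leq4\phi''$ there. Applying Jensen's inequality in each round and multiplying, the learner's total loss in coordinate $i$ is at most
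\[
 -4\log\int e^{-\Lambda_i/4}\,d\pi_i .
\]

If $0$ minimizes $\Lambda_i$, the atom of $\pi_i$ gives regret at most $4\log(1+1/n)\leq4/n$. In general, $|\phi'|\leq2$ implies that $\Lambda_i\leq\min\Lambda_i+2$ on a subinterval of relative length $1/T$. The regret in coordinate $i$ is thus always at most $2+4\log((n+1)T)$.

It remains to count the indices $i\geq1$ for which $0$ is not a minimizer. Let $m_i$ be the number of rounds with label $k_i$. By convexity, such an index has $\Lambda_i'(0)=-\sum_tg_i(y_t)<0$, and therefore
\[
 2m_i>B\sum_{l>i}m_l .
\]
Suppose there are $p\geq1$ such indices. The last has count at least $1$, and each of the others has at least $B/2$ times the count of the next. Hence $T\geq(B/2)^{p-1}$, so $p\leq31$. Including coordinate $0$, the total regret is at most $16+32\{2+4\log((n+1)T)\}$.
\end{proof}

\begin{lemma}[The uninformed forecaster]\label{lem:uninformed}
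For every forecaster, there are parameters and a sequence on which the best-responding agent has expected regret at least $cn\log T$ for $L$.
\end{lemma}

\begin{proof}
Draw the parameters independently. The list $(k_1,\ldots,k_n)$ and the directions are uniform, and each $\theta_j$ has density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$. Split time into $n$ phases, each of length at least $\tau=\lfloor T/n\rfloor$. In phase $j$, the outcomes are $(k_j,s_t)$, with independent signs of mean $\theta_j$. The action $x=0$ has loss zero, so it suffices to bound the agent's expected loss from below.

\emph{No bet is favorable.} Fix a round in phase $j$, with forecast $P$ and response $x$. Condition on $P$ and the parameters. Then every term $\phi(x_ig_i(y_t))$ has nonnegative mean. For $i<j$, including $i=0$, the return is negative. For $i>j$, it is zero. For $i=j$, it is centered, and
\begin{equation}\label{eq:own}
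 \E\,\phi(x_jg_j(y_t))=\tfrac12x_j^2(1-\theta_j^2)\geq\tfrac14x_j^2 .
\end{equation}

\emph{A good event.} Let $w$ be the mass that $P$ gives to label $k_j$. Let $\hat\theta$ be the mean sign under $P$ given that label, with $\hat\theta=0$ if $w=0$, and let $\tilde\theta$ be its projection onto $[-a,a]$. Let $Q$ be the mass on the future labels $k_{j+1},\ldots,k_n$, and let $U$ be the mass on unlisted outcomes. Define
\[
 G=\{Q\leq U\}\cap\{\sigma_j(\hat\theta-\theta_j)\geq0\}.
\]
Condition on $P$, on $k_1,\ldots,k_j$, and on the centers. This fixes $\hat\theta$ and $\tilde\theta$. The future labels form a uniform $(n-j)$-subset of the $2n-j$ remaining labels. This subset is exchangeable with a uniform $(n-j)$-subset of the $n$ unlisted labels, whose mass is at most $U$. Hence $Q\leq U$ with probability at least $1/2$. The direction $\sigma_j$ does not affect the outcomes, so it is still uniform and independent of the list. The conditional probability of $G$ is therefore at least $1/4$.

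\emph{On $G$, some bet is costly.} Suppose first that $U\geq3a^2$. Then
\[
 \ip P{g_0}\geq U-a^2\geq\tfrac23U,\qquad \ip P{g_0^2}\leq U+a^4\leq\tfrac43U.
\]
The derivative of the forecast loss at stake $z$ in coordinate $0$ is $z\ip P{g_0^2}-\ip P{g_0}$, which is negative for $z<1/2$. Thus $x_0=1/2$, and this bet loses $\phi(-a^2/2)\geq a^2/2$.

Suppose instead that $U<3a^2$, so $Q<3a^2$. On $G$,
\[
 \ip P{g_j}=w|\hat\theta-\theta_j|-BQ,\qquad \ip P{g_j^2}\leq4w+B^2Q .
\]
Since $Ba\leq1$, the derivative at stake $z\in[0,a]$ in coordinate $j$ satisfies
\[
 z\ip P{g_j^2}-\ip P{g_j}-\beta
 \leq w\big(4z-|\hat\theta-\theta_j|\big)+2BQ-6Ba^2 .
\]
This is negative whenever $4z\leq|\hat\theta-\theta_j|$. Hence
\[
 x_j\geq\min\{a,|\hat\theta-\theta_j|/4\}\geq|\tilde\theta-\theta_j|/4 .
\]

By \eqref{eq:own} and $|\tilde\theta-\theta_j|\leq2a$, in both cases some bet has mean loss at least $(\tilde\theta-\theta_j)^2/64$. The expected loss of the round, before the subsidy, is thus at least $\E(\tilde\theta-\theta_j)^2/256$.

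\emph{Estimation.} Suppose $m$ signs of phase $j$ have been seen. Then $\tilde\theta$ is a function of these signs and of variables independent of both the signs and $\theta_j$. The van Trees inequality \citep{gill1995} bounds the Bayes squared error of any estimator from below by $1/(m\,\E I(\theta_j)+I_0)$. Here $I(\theta)=1/(1-\theta^2)\leq2$ is the Fisher information of one sign, and $I_0=\pi^2/a^2$ is that of the prior, which is smooth and vanishes at $\pm a$. Summing over rounds and restoring the subsidy, the expected regret is at least
\[
 \frac n{256}\sum_{m=0}^{\tau-1}\frac1{2m+\pi^2/a^2}-12
 \geq\frac n{512}\log\Big(1+\frac{2\tau a^2}{\pi^2}\Big)-12 .
\]
Since $2\tau a^2\geq T^{5/6-4/5}=T^{1/30}$ and $n$ is large, this is at least $cn\log T$. The parameters and outcomes were drawn independently of the forecaster's randomness, so some realization of them attains the bound.
\end{proof}

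Lemmas~\ref{lem:simulate}, \ref{lem:informed}, and~\ref{lem:uninformed}, with $L$ scaled by $1/2$, prove Theorem~\ref{thm:price}.

\section{Agents with few actions}\label{sec:actions}

We prove the lower bound in Theorem~\ref{thm:actions}. For $K<14$, it is the classical $\Omega(\sqrt T)$ bound for two actions and two outcomes \citep{cesabianchi2006}. Otherwise, let $n=\min\{N-1,\lfloor K/14\rfloor,T\}$. Name $14n$ outcomes $(k,s)\in[7n]\times\{\pm1\}$, and give every action loss zero on the others.

Draw a uniform list of distinct labels $k_1,\ldots,k_n$ and independent uniform signs $\sigma_1,\ldots,\sigma_n$. Action $i\in[n+1]$ has loss
\[
 f_i(k,s)=\begin{cases}
 0&k=k_l,\ l<i,\\
 \sigma_is&k=k_i,\ i\leq n,\\
 1&k=k_l,\ l>i,\\
 (i-1)/n&k\notin\{k_1,\ldots,k_n\}.
 \end{cases}
\]
Ties go to the smallest index. Split time into $n$ phases of length at most $\tau=\lceil T/n\rceil$, and put $\gamma=1/\sqrt{8\tau}$. In phase $j$, the outcomes are $(k_j,s_t)$, with independent signs of mean $\sigma_j\gamma$. During that phase, actions $i<j$ lose $1$, action $j$ loses $\gamma$ on average, and actions $i>j$ lose nothing. Action $n+1$ never loses. We show that the agent picks an index at most $j$ with probability at least $1/8$.

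Fix a round in phase $j$ with forecast $P$, and let $\Delta=P(k_j,+1)-P(k_j,-1)$. Each observed sign contributes at most $4\gamma^2$ to the Kullback--Leibler divergence between the cases $\sigma_j=\pm1$. By Pinsker's inequality, the two laws of $\Delta$ are within total variation $\sqrt{2\tau\gamma^2}=1/2$. Hence
\begin{equation}\label{eq:sign}
 \Pr(\sigma_j\Delta\leq0)\geq\tfrac14 .
\end{equation}

Now condition on $P$, on $k_1,\ldots,k_j$, and on $\sigma_j$. Let $u$ be the mass that $P$ gives to the other $7n-j$ labels, and let $Q_m$ be its mass on $k_{j+1},\ldots,k_{j+m}$. These labels are sampled without replacement. Thus $Q_m/m$ is a nonnegative reverse martingale with mean at most $u/(6n)$. By Doob's inequality, with conditional probability at least $1/2$,
\begin{equation}\label{eq:doob}
 Q_m\leq\frac{mu}{3n}\qquad\text{for all }0\leq m\leq n-j .
\end{equation}
On this event, every later action $i=j+m$ satisfies
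\[
 \ip P{f_i-f_j}
 \geq-\sigma_j\Delta-2Q_{\min\{m,n-j\}}+\frac mn(u-Q_{n-j})
 \geq-\sigma_j\Delta .
\]
By \eqref{eq:sign} and \eqref{eq:doob}, with probability at least $1/8$ no later action is preferred to $j$. The expected regret is at least $T\gamma/8\geq\sqrt{nT}/32$, and some realization of the agent and the sequence attains this bound.

The tie rule is inessential. Add $\eta i$ to the loss of action $i$, for a sufficiently small $\eta>0$, and rescale. The comparison with later actions then becomes strict.

\section{A chaining bound for every proper loss}\label{sec:chain}

We turn to Theorem~\ref{thm:chain}. Fix $y_1,\ldots,y_T$, and identify each function $f$ with the vector $(f(y_1),\ldots,f(y_T))$. Let $e_t$ be the $t$th basis vector of $\mathbb R^T$. Define a potential and a seminorm by
\[
 \Phi(z)=\inf_{f\in\F}\ip zf,\qquad
 \|v\|_\Hc=\sup_{h\in\Hc}\ip vh=\frac12\Big(\sup_{f\in\F}\ip vf-\inf_{f\in\F}\ip vf\Big).
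\]
Note that $\|e_t\|_\Hc\leq1$. The first lemma removes from an increment any part that the noise can hide.

\begin{lemma}[Absorbing a shift]\label{lem:shift}
Let $Z\in\mathbb R^T$ be an integrable random vector, and let $f_Z\in\F$ attain $\Phi(Z)$. Put $D(v)=\E[\Phi(Z)+\ip v{f_Z}-\Phi(Z+v)]$. For all $u,v\in\mathbb R^T$,
\[
 D(v)\leq2\|v\|_\Hc,\qquad
 D(v)\leq D(v-u)+2\|v\|_\Hc\TV(Z,Z-u).
\]
\end{lemma}

\begin{proof}
The function $\Psi(z)=\Phi(z+v)-\Phi(z)$ takes values between $\inf_f\ip vf$ and $\sup_f\ip vf$. This interval has length $2\|v\|_\Hc$ and contains $\ip v{f_Z}$, which gives the first claim. Next, optimality of $f_Z$ gives $\ip u{f_Z}\leq\Phi(Z)-\Phi(Z-u)$. Therefore
\[
 D(v)-D(v-u)=\E[\ip u{f_Z}+\Phi(Z+v-u)-\Phi(Z+v)]
 \leq\E[\Psi(Z-u)-\Psi(Z)].
\]
The bound on the range of $\Psi$ gives the second claim.
\end{proof}

We need total variation to scale with the Euclidean norm of the shift. Exponential weights do not have this property, because their density jumps at zero. They do contain a smooth component that has it.

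\begin{lemma}[A smooth component]\label{lem:split}
Independent $\mathrm{Exp}(1)$ variables $W_1,\ldots,W_T$ can be coupled with a random set $S\subseteq[T]$ as follows. The pairs $(W_s,\mathbf 1\{s\in S\})$ are independent, and $\Pr(s\in S)=4/9$. Given $S$, each vector $Z_t=\sum_{s\leq t}W_se_s$ satisfies $\TV(Z_t,Z_t-u)\leq\|u\|_2$ for every $u$ supported on $S\cap[t]$.
\end{lemma}

\begin{proof}
The Gamma density $p(w)=4w^2e^{-2w}\mathbf 1\{w>0\}$ satisfies $\frac49p(w)\leq e^{-w}$, since $\frac{16}9w^2e^{-w}\leq64/(9e^2)<1$. So $\mathrm{Exp}(1)$ is a mixture in which $p$ has weight $4/9$. Let $S$ record the indices drawn from $p$.

The density $p$ is continuously differentiable on $\mathbb R$. Under $p$, the score $p'(w)/p(w)=2/w-2$ has mean $0$ and variance $4$. Integrating the derivative of the product density along the shift gives
\[
 \TV(Z_t,Z_t-u)\leq\frac12\,\E\Big|\sum_{s\in S\cap[t]}u_s\frac{p'(W_s)}{p(W_s)}\Big|\leq\|u\|_2,
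\]
where the laws and the expectation are conditional on $S$.
\end{proof}

The cost of expressing round $t$ through earlier rounds of $S$, to accuracy $\delta$, is
\[
 \lambda_t(\delta)=\min\{\|b\|_2:\ \operatorname{supp}b\subseteq S\cap[t-1],\ \|e_t-b\|_\Hc\leq\delta\},
\]
with $\min\emptyset=\infty$. We bound these costs by combining duality with the bucketing argument of \citet{russo2013}.

\begin{lemma}[Most rounds are cheap]\label{lem:count}
For every $S\subseteq[T]$ and $\delta>0$,
\[
 \sum_{t\in S}\min\{1,\lambda_t(\delta)\}\leq2\sqrt{2\elu_T(\delta)\,|S|}.
\]
\end{lemma}

\begin{proof}
Say that $t$ \emph{depends} on $I\subseteq[t-1]$ if no $h\in\Hc$ has $\|h_I\|_2\leq\delta<|h(y_t)|$, where $h_I$ is the restriction of $h$ to $I$. In that case, scaling $h$ down when $\|h_I\|_2>\delta$ shows that
\[
 h(y_t)\leq\max\{\delta,\|h_I\|_2\}\leq\delta+\|h_I\|_2\qquad\text{for all }h\in\Hc .
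\]
Thus $\sup_h\min_b\ip{e_t-b}h\leq\delta$, where $b$ ranges over the Euclidean unit ball of $\mathbb R^I$. The ball is compact and $\Hc$ is convex. By the minimax theorem, one such $b$ has $\|e_t-b\|_\Hc\leq\delta$.

Discard the indices that depend on the empty set, since they have $\lambda_t(\delta)=0$. Process the remaining $t\in S$ in increasing order, using initially empty buckets $1,2,\ldots$. Put $t$ in the first bucket on whose current contents it does not depend. Each bucket is an eluder sequence and so holds at most $\elu_T(\delta)$ indices.

An index in bucket $j\geq2$ depends on $j-1$ disjoint sets. Averaging the corresponding vectors $b$ gives $\lambda_t(\delta)\leq1/\sqrt{j-1}$. Hence $\min\{1,\lambda_t(\delta)\}\leq\sqrt{2/j}$ for every $j\geq1$. When the indices are sorted by bucket, the $i$th has $j\geq i/\elu_T(\delta)$. Summing over $i\leq|S|$ proves the lemma.
\end{proof}

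\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Expected regret depends only on the law of each $P_t$, so we may use the weights of Lemma~\ref{lem:split} in all rounds. By propriety, $f_t=\ell(P_t,\cdot)$ attains $\Phi(Z_{t-1})$, where $Z_0=0$. Let
\[
 D_t=\Phi(Z_{t-1})+W_tf_t(y_t)-\Phi(Z_t).
\]
The weight $W_t$ has mean one and is independent of $f_t$. Telescoping gives
\begin{equation}\label{eq:telescope}
 \E\sum_tf_t(y_t)=\E\Phi(Z_T)+\sum_t\E D_t\leq\inf_{f\in\F}\sum_tf(y_t)+\sum_t\E D_t .
\end{equation}

Fix $t$, and condition on $S$ and $W_t=w$. In the notation of Lemma~\ref{lem:shift} with $Z=Z_{t-1}$, the conditional mean of $D_t$ is $D(we_t)$. Let $b_k$ attain $\lambda_t(2^{-k})$ whenever this cost is finite, and set $v_k=w(e_t-b_k)$. Then $b_0=0$, $v_0=we_t$, and
\[
 \|v_k\|_\Hc\leq w2^{-k},\qquad \|v_{k-1}-v_k\|_2\leq2w\lambda_t(2^{-k}).
\]
The difference $v_{k-1}-v_k$ is supported on $S\cap[t-1]$. Lemmas~\ref{lem:shift} and~\ref{lem:split} therefore give
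\[
 D(v_{k-1})\leq D(v_k)+8w^2\,2^{-k}\lambda_t(2^{-k}).
\]
Apply this for $k=1,2,\ldots$ as long as $\lambda_t(2^{-k})\leq1$. At the first $k$ where that fails, use $D(v_{k-1})\leq4w2^{-k}$. If it never fails, use $D(v_k)\leq2w2^{-k}$ and let $k\to\infty$. In both cases,
\[
 D(we_t)\leq(8w^2+4w)\sum_{k\geq1}2^{-k}\min\{1,\lambda_t(2^{-k})\}.
\]

The costs $\lambda_t$ depend only on $S\cap[t-1]$, so they are independent of $W_t$ and of the event $t\in S$. Since $\E(8W_t^2+4W_t)=20$ and $\E|S|=4T/9$, Lemma~\ref{lem:count} and Jensen's inequality yield
\begin{align*}
 \sum_t\E D_t
 &\leq20\cdot\frac94\sum_{k\geq1}2^{-k}\,\E\sum_{t\in S}\min\{1,\lambda_t(2^{-k})\}\\
 &\leq60\sqrt{2T}\sum_{k\geq1}2^{-k}\sqrt{\elu_T(2^{-k})}
 \leq120\sqrt{2T}\int_0^{1/2}\sqrt{\elu_T(\delta)}\,d\delta .
\end{align*}
Combining this with \eqref{eq:telescope} and $120\sqrt2<170$ completes the proof.
\end{proof}

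\section{Adaptation to metrics and action sets}\label{sec:adapt}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Let $M(r)$, possibly infinite, be the largest number of points with pairwise distances greater than $r$. If $\ell\in\Lip$, every $h\in\Hc$ is $1$-Lipschitz. A ball of radius $\delta/4$ cannot contain five points of a $\delta$-eluder sequence. Otherwise, the witness of the last point would exceed $\delta/2$ in absolute value at the other four, and their squares would sum to more than $\delta^2$. A maximal packing is a cover, so
\begin{equation}\label{eq:pack-upper}
 \elu_T(\delta)\leq\min\{T,4M(\delta/4)\}.
\end{equation}

We compare this with the standard packing lower bound on $V^*=\sup_{\ell\in\Lip}V_\ell(T)$. Fix $r\leq1/2$, so that $M(r)\geq2$. Let $m=\lfloor\min\{M(r),2T\}/2\rfloor$, and choose $2m$ points $z_1^\pm,\ldots,z_m^\pm$ with pairwise distances greater than $r$. Action $x\in\{\pm1\}^m$ has loss $\pm x_ir/2$ at $z_i^\pm$. Extend each of these functions to a $1$-Lipschitz function on $\Y$ and clip it to $[-1,1]$. The induced proper loss belongs to $\Lip$.

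Draw the outcomes independently and uniformly from the $2m$ points. Every forecaster has expected loss zero. The best action has loss $-\frac r2\sum_i|X_i|$, where $X_i$ is the count of $z_i^+$ minus that of $z_i^-$. We have $\E X_i^2=T/m\geq1$ and $\E X_i^4\leq4(T/m)^2$, so H\"older's inequality gives $\E|X_i|\geq\frac12\sqrt{T/m}$. Therefore
\begin{equation}\label{eq:pack-lower}
 V^*\geq\frac r4\sqrt{mT}\geq cr\sqrt{T\min\{T,M(r)\}} .
\end{equation}

Together, \eqref{eq:pack-upper} and \eqref{eq:pack-lower} give $\sqrt{T\elu_T(\delta)}\leq\min\{T,CV^*/\delta\}$. Split the integral in Theorem~\ref{thm:chain} at $\delta=1/T$. The regret is at most $170+CV^*\log T$, and $V^*\geq c\sqrt T$ absorbs the constant.

For the H\"older metric, $M(r)=\Theta_{d,\alpha}(r^{-d/\alpha})$. The regret is then at most a multiple of
\[
 \sqrt T\int_0^{1/2}\min\{\sqrt T,\delta^{-d/(2\alpha)}\}\,d\delta .
\]
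This has order $\sqrt T$ when $d<2\alpha$, and order $T^{1-\alpha/d}$ when $d>2\alpha$. The choices $r=1/2$ and $r=T^{-\alpha/d}/2$ in \eqref{eq:pack-lower} match these two rates.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:actions}]
We use the usual determinant bound for linear classes. Take a $\delta$-eluder sequence $z_1,\ldots,z_m$, and let $g_i\in[-1,1]^N$ list the losses of the actions at $z_i$. Each witness has the form $h_j(z_i)=\ip{b_j}{g_i}$ with $\|b_j\|_1\leq1$. For $A_j=\delta^2I+\sum_{i<j}g_ig_i^\top$, we have $b_j^\top A_jb_j\leq2\delta^2$ and $\ip{b_j}{g_j}^2>\delta^2$. By Cauchy--Schwarz, $g_j^\top A_j^{-1}g_j>1/2$. Hence
\[
 (3/2)^m\leq\frac{\det A_{m+1}}{\det A_1}\leq(1+m/\delta^2)^N,
\]
which forces $m\leq CN\log(N/\delta)$ for $\delta\leq1/2$. Also $\elu_T(\delta)\leq\min\{K,T\}$. Substitute these bounds into Theorem~\ref{thm:chain}.
\end{proof}

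\section{Related work and interpretation}\label{sec:related}

\paragraph{U-calibration.}
The closest work is \citet{frongillo2026b}. Their Theorem~1.9 exhibits a loss on which their own algorithm is suboptimal by a factor $K$. No single loss can prove this for all forecasters, so Theorem~\ref{thm:price} needs a family of losses whose parameters are correlated with the data. The $\sqrt{KT}$ lower bound of \citet{luo2024} uses an agent with exponentially many actions and holds even when that agent is known. Theorem~\ref{thm:actions} reaches the same rate with fewer than $K$ actions, for agents that are much easier on their own. The algorithm in our upper bounds is due to \citet{dewasurendra2026}, so its guarantee for smooth losses on finite outcome sets continues to hold.

\paragraph{Large outcome spaces.}
\citet{roth2024} and \citet{rivkin2026} control the stronger notion of downstream swap regret for affine utilities, with bounds that grow with the dimension and the number of actions. \citet{lu2025} treat nonlinear losses by approximating them in a basis known to the forecaster. The calibrated forecaster of \citet{peng2025} needs a horizon exponential in the inverse accuracy. Theorem~\ref{thm:metric} concerns external regret and uses neither a basis nor a metric in the algorithm.

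\paragraph{Random weights on past data.}
\citet{li2018} proved regret $O(N^2\sqrt{T\log\log T})$ for fictitious play on a Bernoulli subsample, and a polynomial lower bound in $N$ for that scheme. They asked whether some sampling scheme attains $\sqrt{T\log N}$. A payoff-independent scheme that draws a nonempty sample is a forecaster, so Theorem~\ref{thm:actions} rules out all such schemes. \citet{buzaglo2026} and \citet{voitovych2026} place Gaussian perturbations on observed data when the inputs are stochastic or smoothed. Our outcomes are arbitrary.

\paragraph{Tools.}
The informed learner is continuous exponential weights \citep{cover1991,hazan2007} with a spike-and-slab prior. Bounding stability by a shift of the noise goes back to \citet{kalai2005}, and the potential decomposition follows \citet{abernethy2014}. Lemma~\ref{lem:split} is a splitting argument in the manner of \citet{nummelin1978}. For a learner who knows its loss, Dudley-type bounds hold with sequential complexities \citep{rakhlin2015}. Theorem~\ref{thm:chain} has the same shape for a forecaster who does not, with the eluder dimension as the complexity.

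\paragraph{Why the two benchmarks differ.}
The hard agents meet many independent questions in succession, but few of these questions matter in hindsight. An informed learner pays only for those few. A forecaster pays for all of them, because it does not know how to make the agent decline a question. In a Lipschitz class, the values at separated points can be chosen freely. Some agent in the class therefore cares about all the questions at once, and even an informed learner must pay for each.

\section{Limitations and conclusion}

A factor $\log T$ separates the two bounds on $\rho(K,T)$. The linear lower bound is proved for $T\geq K^6$, and we do not determine the exponent of $K$ at shorter horizons. There is also a gap of $\sqrt{\log N}$ in Theorem~\ref{thm:actions}, and a gap of $\log T$ in the critical H\"older case $d=2\alpha$. We do not claim that the eluder integral is tight for every individual loss. The upper bounds do not allow the loss to be chosen after the forecasts are drawn. Constants have not been optimized.

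A shared forecast cannot give every agent its own minimax regret, and the factor $K$ lost by Dirichlet sampling is unavoidable. Measured against Lipschitz classes, the Bayesian bootstrap is optimal up to one logarithm on every outcome space.

\begin{thebibliography}{99}
\small

\bibitem[Abernethy et~al.(2014)]{abernethy2014}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.

\bibitem[Buzaglo and Hazan(2026)]{buzaglo2026}
G.~Buzaglo and E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesabianchi2006}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cover(1991)]{cover1991}
T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1991.

\bibitem[Dewasurendra(2026)]{dewasurendra2026}
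P.~Dewasurendra. Dirichlet Follow-the-Leader closes the gap in simultaneous multiclass U-calibration. arXiv:2608.06656, 2026.

\bibitem[Frongillo et~al.(2026a)]{frongillo2026a}
R.~Frongillo, H.~Luo, N.~A. Mehta, and J.~Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.

\bibitem[Frongillo et~al.(2026b)]{frongillo2026b}
R.~Frongillo, H.~Luo, N.~A. Mehta, and J.~Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.

\bibitem[Hazan et~al.(2007)]{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.

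\bibitem[Kleinberg et~al.(2023)]{kleinberg2023}
R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng. U-calibration: Forecasting for an unknown agent. \emph{COLT}, 2023.

\bibitem[Li and Tewari(2018)]{li2018}
Z.~Li and A.~Tewari. Sampled fictitious play is Hannan consistent. \emph{Games and Economic Behavior}, 2018. arXiv:1610.01687.

\bibitem[Lu et~al.(2025)]{lu2025}
J.~Lu, A.~Roth, and M.~Shi. Sample efficient omniprediction and downstream swap regret for non-linear losses. arXiv:2502.12564, 2025.

\bibitem[Luo et~al.(2024)]{luo2024}
H.~Luo, S.~Senapati, and V.~Sharan. Optimal multiclass U-calibration error and beyond. \emph{NeurIPS}, 2024.

\bibitem[Nummelin(1978)]{nummelin1978}
E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 1978.

\bibitem[Peng(2025)]{peng2025}
B.~Peng. High dimensional online calibration in polynomial time. arXiv preprint, 2025.

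\bibitem[Rakhlin et~al.(2015)]{rakhlin2015}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 2015.

\bibitem[Rivkin et~al.(2026)]{rivkin2026}
J.~Rivkin, R.~N. Deo-Campo Vuong, R.~Kleinberg, C.~Onyeze, E.~Sinanaj, and \'E.~Tardos. Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533, 2026.

\bibitem[Roth and Shi(2024)]{roth2024}
A.~Roth and M.~Shi. Forecasting for swap regret for all downstream agents. \emph{EC}, 2024.

\bibitem[Rubin(1981)]{rubin1981}
D.~B. Rubin. The Bayesian bootstrap. \emph{Annals of Statistics}, 1981.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Voitovych et~al.(2026)]{voitovych2026}
S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.

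\end{thebibliography}

\appendix

\section{Adaptive outcomes}\label{app:adaptive}

The upper bounds remain valid when $y_t$ is chosen measurably from the earlier outcomes and forecasts, without access to $P_t$. Let $\bar\ell_t(y_1,\ldots,y_t)$ be the mean of $\ell(P_t,y_t)$ over the weights drawn in round $t$. These weights are independent of $y_1,\ldots,y_t$, so the expected total loss equals $\E\sum_t\bar\ell_t(y_1,\ldots,y_t)$. Theorem~\ref{thm:chain} bounds
\[
 \sum_t\bar\ell_t(y_1,\ldots,y_t)-\inf_P\sum_t\ell(P,y_t)
\]
on every sequence, and hence on the realized one. Taking expectations gives the claim.

\end{document}
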